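# Learning the Performance Profile of a Learning-Augmented Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *performance profile* prescribes the ratio that an online algorithm must achieve at each value of the prediction error. Profiles were introduced to overcome the brittleness of Pareto-optimal algorithms, and they are supplied by the user. In this work, we ask how much a user loses by not knowing which profile to supply. We consider $n$ periods of one-way trading with rates in $[1,M]$, in which both rates and predictions are adversarial and the trader must be $r$-robust in every period. Fitting the profile to past errors turns out to be brittle as well. We give a polynomial-time algorithm whose regret in log-wealth against the best profile in hindsight is $O((n\ln^2M)^{1/3})$. We prove a matching lower bound for every $r$ above the optimal competitive ratio $r^*$. We then study profiles that deteriorate monotonically with the error, as the original definition requires. This requirement reduces the dependence on $M$ exponentially: for $2r^*\le r\le (r^*)^2$, the optimal regret is $\Theta((n(\ln\ln M)^2)^{1/3})$. The main regret bound also holds for contract scheduling.

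## 1 Introduction

Online algorithms with predictions are commonly judged by their *consistency*, the competitive ratio under a correct prediction, and their *robustness*, the ratio under an arbitrary one. These two numbers can be misleading. In *one-way trading* [8], a unit of one currency must be converted to another at rates revealed online, and Sun et al. [17] found the optimal tradeoff for a prediction of the maximum rate. Angelopoulos, Dürr, Elenter and Lefki [1] showed that Pareto-optimal algorithms for this problem are *brittle*: an arbitrarily small error can raise their ratio all the way to the robustness.

The remedy proposed in [1] is a *profile*, which specifies a target ratio for every error. That work shows how to test whether a profile can be met, and how to meet it. The choice of profile is left to the user, with the suggestion that a trader could base it on the accuracy of earlier predictions.

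We examine this suggestion. A trader faces the problem repeatedly, with a forecaster of unknown quality, and may revise the profile after each period. *Can she do almost as well as if she had known the best profile from the start, without ever giving up robustness?*

### 1.1 Contribution

The obvious approach fails. The profile that best fits the past errors can incur the worst permitted ratio in every period after the first, even if all predictions are almost exact (Proposition 3.1).

Our main result (Theorem 4.2) answers the question affirmatively. We give an algorithm that is $r$-robust in each period and has regret at most $40(n\ln^2M)^{1/3}$. In other words, the geometric mean of its ratios is within a factor $1+O((\ln M/n)^{2/3})$ of that of the best profile in hindsight. It makes no assumption on the rates or the predictions, and it runs in polynomial time.

The profiles of [1] are unimodal: the target ratio is best at the prediction and deteriorates on both sides. In Section 5 we show that against such profiles the regret is only $O((n\ln^2r)^{1/3})$, provided that $r\ge2r^*$. Since $r^*\sim\ln M$, this replaces $\ln M$ by $\ln\ln M$ for robustness polynomial in $r^*$. In Section 6 we prove that, for large $n$, the first bound is optimal up to an absolute constant for every $r>r^*$, and the second for $2r^*\le r\le(r^*)^2$.

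In terms of techniques, the algorithm maintains a random staircase function and requires only its *mean* to be feasible. Any profile can then be rounded at a second-order loss, whatever constraints it has to satisfy. Locating the steps of the staircase precisely would normally cost a logarithmic factor. We avoid this factor by learning the fine positions at an increased rate, and by compensating with a small investment in slightly lower predictions.

**Related work.** Brittleness and smoothness were studied further in [3, 4]. Angelopoulos, Dürr and Melidi [2] choose among performance curves for a single instance by decision-theoretic criteria. Online learning across instances has been used to tune the parameters of competitive algorithms [17, 19], to learn predictions [14], and to exploit uncertainty estimates [18]. Harada, Kawase and Sumita [10] combine a guarantee in each round with $\tilde O(\sqrt n)$ regret in stochastic optimal stopping. We know of no earlier regret bound against the class of all profiles.

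The exponent $1/3$ is familiar from the estimation and coding of monotone distributions [5, 16]. Closest to our setting, Kotłowski, Koolen and Malek [15] obtain regret $O(n^{1/3}\log^{2/3}n)$ for online isotonic regression by exponential weights over staircases. Hore, Wang and Ramdas [13] obtain pathwise regret $O(\sqrt{n\log n})$ for monotone densities. In our problem, each output must also meet a robustness constraint and a budget constraint that changes with the prediction.

We take the staircases from [15]. Scale-dependent learning rates and the use of one-sided Lipschitz continuity appear in algorithmic chaining [6]. Our regularizer is a dilated entropy [12], and the treatment of convex constraints follows the Bregman-projection argument of [11].

## 2 Preliminaries

An input $\sigma$ is a sequence of rates in $[1,M]$, with maximum $p^*$. The trader has a unit budget and exchanges part of it as each rate is revealed. Whatever remains is exchanged at the last rate. The optimal competitive ratio $r^*$ solves $r^*=\ln\frac{M-1}{r^*-1}$ [8]. Throughout, $M\ge2$, $L=\ln M$, and the robustness requirement satisfies $r^*\le r\le M$.

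A *profile* is a function $F:[1,M]\to[1,\infty)$. It is *feasible* if some online algorithm has profit at least $p^*/F(p^*)$ on every input.

Let $\nu$ be the measure with density $(p-1)^{-2}$ on $(1,M)$ and an atom of mass $1/(M-1)$ at $M$, so that $\nu([p,M])=1/(p-1)$. A *guarantee* is a nondecreasing function $g:[1,M]\to[1,\infty)$, and its *cost* is
$$C(g)=\int(g-1)\,d\nu .$$
The next lemma restates the threat-based principle of [8] and the feasibility test of [1]. An analogous criterion appears in [7].

**Lemma 2.1** (Appendix A). *A profile $F$ is feasible if and only if some guarantee $g$ with $C(g)\le1$ satisfies $g(p)\ge p/F(p)$ for all $p$.*

In particular, every guarantee of cost at most 1 satisfies
$$\int_{[q,M]}g\,d\nu\le\frac q{q-1}\qquad\text{for all }q\in(1,M].\tag{2.1}$$
Conversely, if $g=1$ on $[1,q)$ and (2.1) is an equality for this $q$, then $C(g)=1$. We will also use
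$$\tau(q):=\frac{q-1}{q}\int_{[q,M]}p\,d\nu=1+\frac{q-1}q\ln\frac{M-1}{q-1}.\tag{2.2}$$
We have $\tau(r^*)=r^*$, and $\tau(q)\le r^*$ for all $q$ by (2.1). The smallest $r$-robust guarantee is $g_r(p)=\max\{1,p/r\}$. Its cost is $\frac1r\ln\frac{M-1}{r-1}\le r^*/r$.

## 3 Error Profiles and the Brittleness of Fitting the Past

Since predictions change between periods, we index profiles by the *error* $x=\ln(p^*/\hat p)$ of a prediction $\hat p$.

**Definition 3.1.** An *error profile* is a function $E:\mathbb R\to[1,r]$. It is *feasible for* $\hat p$ if the profile $p\mapsto E(\ln(p/\hat p))$ is feasible. It is *admissible* if it is feasible for every $\hat p\in(0,M]$. It is *unimodal* if it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

The profiles of [1] are unimodal step functions. For a unimodal $E$, feasibility for $\hat p=1$ implies feasibility for $\hat p<1$. Admissibility then just means that $E$ can be met for every prediction in $[1,M]$.

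In period $t=1,\dots,n$, the trader receives $\hat p_t\in[1,M]$, selects a feasible profile $F_t\le r$, and trades so as to meet it. She then learns the maximum rate $p_t$, and hence the error $x_t\in[-L,L]$.

**Definition 3.2.** The *regret* against an error profile $E$ is $\sum_{t}\ln F_t(p_t)-\sum_t\ln E(x_t)$.

If profits are reinvested, regret $R$ means that the trader ends with at least $e^{-R}$ times the wealth promised by $E$. Corollary 4.1 treats the sum of the ratios instead.

The *plug-in rule* selects, among the error profiles feasible for $\hat p_t$, one that minimizes $\sum_{s<t}\ln E(x_s)$.

**Proposition 3.1** (Appendix A). *Suppose that all predictions equal $\hat p$ and that $\hat p\ge p_1>p_2>\dots>p_n>r$. Then the plug-in rule has $F_t(p_t)=r$ for all $t\ge2$.*

For $r^*<r<M$, the rule therefore has linear regret even against the constant profile $r^*$, although the errors may be arbitrarily small.

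**Remark 3.1.** One cannot in general compete with the *realized* profits of the best fixed algorithm. Let $r=M$, and start each period with a rate $q_t$ in a fixed compact subinterval of $(1,M)$. End the period with rate $M$ if the trader exchanged at least half of her budget, and with rate 1 otherwise. Her ratio is then bounded away from 1. If the $q_t$ are chosen by bisection, one fixed reservation rate has ratio 1 in all periods.

The *yield* of $E$ is $\varphi(x)=e^x/E(x)$, the promised profit in units of the prediction. Let $\mathcal C$ be the set of nondecreasing yields of admissible profiles.

**Lemma 3.1** (Appendix A). *The yield of every admissible profile is bounded above by a member of $\mathcal C$. Moreover:*

- *(P1) every $\varphi\in\mathcal C$ is nondecreasing and satisfies $e^x/r\le\varphi(x)\le e^x$;*
- *(P2) $\mathcal C$ is nonempty and convex;*
- *(P3) if $\varphi\in\mathcal C$ and $h\ge0$, then $e^{-h}\varphi(\cdot+h)\in\mathcal C$.*

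## 4 A Profile-Learning Algorithm

We describe the core of the algorithm abstractly, since we will use it twice. Fix $\ell\ge\ln2$ and $n\ge\ell$. Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_n$ be nonempty convex sets of nondecreasing functions $[-\ell,\ell]\to[e^{-2\ell},e^{\ell}]$. In period $t$, the algorithm is given $\mathcal K_t$ and outputs $f_t\in\mathcal K_t$. It then sees a point $\xi_t\in[-\ell,\ell]$ and a weight $\omega_t\in[0,1]$.

**Parameters.** Let $A=(n\ell^2)^{1/3}\ge\ell$, and let $K=2^j\ge2$ be the power of two in $[2A,4A)$. Set $\delta=3\ell/K$, so that $n\delta^2\le 9A/4$. The *levels* are $v_a=e^{-2\ell+a\delta}$ for $a=0,\dots,K$. Define
$$\theta_i=\begin{cases}0&\text{if }i<j,\\ \min\{1,\delta\,2^{(i-j)/2}\}&\text{if }i\ge j,\end{cases}\qquad w_i=\theta_i\prod_{i'<i}(1-\theta_{i'}).$$
Let $J$ be the first index with $\theta_J=1$. Then $w_j+\dots+w_J=1$.

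For $0\le i\le J$, cut $[-\ell,\ell]$ into $2^i$ *blocks of depth* $i$. Each has length $h_i=2\ell/2^i$ and contains its right endpoint, and the first also contains $-\ell$. Let $\lceil\xi\rceil_i$ be the right endpoint of the depth-$i$ block containing $\xi$. The *grid* consists of the right endpoints of the depth-$J$ blocks. Note that $h_j=2\delta/3\le1$.

**Flows.** We describe a random staircase by bisection. A *box* $Q=(I,a,b)$ consists of a block $I$ and indices $0\le a\le b\le K$. It stands for the event that the staircase climbs from $v_a$ to $v_b$ across $I$.

A box of depth less than $J$ has *choices* $m\in\{a,\dots,b\}$. Choice $m$ has the children $(I^-,a,m)$ and $(I^+,m,b)$, where $I^-$ and $I^+$ are the left and right halves of $I$. There is also a *root*, with choices $m\in\{0,\dots,K\}$. Its choice $m$ has the single child $([-\ell,\ell],0,m)$.

A *flow* $z$ consists of nonnegative numbers $z(Q)$ and $z(Q,m)$ such that:

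- $z(\text{root})=1$;
- $z(Q)=\sum_mz(Q,m)$ whenever $Q$ has choices;
- for each box $Q'$, $z(Q')$ is the sum of $z(Q,m)$ over the choices that have $Q'$ as a child.

For each block $I$, the numbers $z(I,a,b)$ form a probability distribution. If $u$ is the right endpoint of $I$, we define the *mean* $\bar z(u)=\sum_{a,b}z(I,a,b)v_b$. It depends only on $u$, because right children inherit $b$.

For a depth-$i$ box with $a<b$, let $\lambda_Q=1+\frac{\theta_i}{(b-a)\delta}$. For the root, and for boxes with $a=b$, let $\lambda_Q=1$. Define
$$G_\xi(z)=\sum_{a,b}z(I_\xi,a,b)\ln v_b,\qquad H(z)=\sum_{Q,m}\frac{z(Q,m)}{\lambda_Q}\ln\frac{z(Q)}{z(Q,m)},$$
where $I_\xi$ is the depth-$J$ block containing $\xi$. The function $G_\xi$ is linear, and $H$ is concave and nonnegative.

> **Algorithm 1** (Learn), period $t$
>
> 1. Let $\mathcal Z_t$ be the set of flows whose mean agrees on the grid with some member of $\mathcal K_t$.
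> 2. Let $U_{t-1}(z)=H(z)+\sum_{s<t}\omega_sG_{\xi_s}(z)$ and $\varepsilon=1/(2ne^{3\ell})$.
> 3. Find $z_t\in\mathcal Z_t$ that maximizes $U_{t-1}$ up to an additive $\varepsilon^2$.
> 4. Output a function $f_t\in\mathcal K_t$ that agrees with $\bar z_t$ on the grid.

**Theorem 4.1** (Appendix B). *For every $f\in\mathcal K_n$,*
$$\sum_t\omega_t\ln f(\xi_t)\le\sum_t\omega_t\ln\Big(\sum_{i=j}^Jw_if_t(\lceil\xi_t\rceil_i)\Big)+27A .$$

We give some intuition. The number $\lambda_Q$ is a learning rate. Deep boxes have large rates, so their entropies have a bounded sum. In return, the bound evaluates $f_t$ slightly to the right of $\xi_t$. In trading, such a look-ahead can be obtained by acting as if the prediction were slightly lower, which is property (P3).

Accordingly, we run Learn with $\ell=L$ and $\xi_t=x_t$, taking for $\mathcal K_t$ the restrictions to $[-L,L]$ of the members of $\mathcal C$. If $f_t$ is the restriction of $\varphi_t\in\mathcal C$, the trader uses the error profile with yield
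$$\tilde\varphi_t(x)=\frac1N\sum_{i=j}^Jw_i\,\varphi_t(x+h_i),\qquad N=\sum_{i=j}^Jw_ie^{h_i}.\tag{4.1}$$

**Theorem 4.2** (Appendix B). *Let $n\ge\ln M$. With $\omega_t=1$, the above trader is $r$-robust in every period and has regret at most $40(n\ln^2M)^{1/3}$ against every admissible profile. If $r>r^*$, the same guarantees can be achieved in time polynomial in $n$, $\ln M$ and $\ln\frac r{r-r^*}$, counting real arithmetic, $\exp$ and $\ln$ at unit cost.*

**Corollary 4.1** (Appendix B). *With $\omega_t=F_t(p_t)/r$, every admissible $E$ satisfies*
$$\sum_tF_t(p_t)\le\sum_tE(x_t)+40r(n\ln^2M)^{1/3}.$$

**Remark 4.1.** Let $c(r)$ be the optimal consistency of an $r$-robust algorithm. The error profile equal to $c(r)$ at $0$ and to $r$ elsewhere is admissible [17]. By Lemma 3.1 and a shift by $\eta$, some admissible profile is at most $e^{2\eta}c(r)$ on $[-\eta,\eta]$. Hence, if all errors lie in $[-\eta,\eta]$, the geometric mean of the trader's ratios is at most $(1+o(1))\min\{r^*,e^{2\eta}c(r)\}$. She does not need to know $\eta$.

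## 5 Learning Unimodal Profiles

**Theorem 5.1** (Appendix C). *Let $M\ge4$, $r\ge2r^*$ and $n\ge\ln r$. There is a trader who uses only admissible unimodal profiles and has regret $O((n\ln^2r)^{1/3})$ against every admissible unimodal profile. The implied constant is absolute.*

A unimodal profile that demands a good ratio at error $x$ demands it on the whole interval between $0$ and $x$. The budget then forces $E(x)=\Omega(|x|)$. Distant parts of the profile thus use little budget per unit of error, and can be located with low precision. This allows us to run Learn on a logarithmic scale of errors.

## 6 Lower Bounds

The following bounds hold even if the trader is randomized and is released from the robustness requirement. They use the constant prediction $M$ and independent, identically distributed maximum rates.

**Theorem 6.1** (Appendix D). *There are absolute constants $c_0>0$ and $M_0$ such that the following hold for every $r>r^*$ and all $n\ge n_0(M,r)$. Every trader can be forced to have expected regret at least:*

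- *(a) $c_0(n\ln^2M)^{1/3}$ against an admissible profile;*
- *(b) $c_1n^{1/3}$ against an admissible unimodal step profile, where $c_1=c_1(M,r)>0$;*
- *(c) $c_0(n(\ln\ln M)^2)^{1/3}$ against an admissible unimodal step profile, if $M\ge M_0$ and $r\ge2r^*$.*

## 7 Discussion

A user of the profile framework needs to supply only the robustness requirement. The rest of the profile can be learned at a cost of order $n^{-2/3}$ per period, and this order is optimal. The regret bound of Theorem 4.2 uses only (P1)–(P3), and in Appendix E we apply it to contract scheduling, the second problem treated in [1].

For unimodal profiles, the optimal dependence on $M$ and $r$ remains open when $r<2r^*$, and when $r$ is superpolynomial in $r^*$. We have not optimized the constants or evaluated the algorithm experimentally. Its convex program has $O(n^2\ln^2M)$ variables, and a smaller one would be useful in practice.

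# Appendix

## A Details from Sections 2 and 3

*Proof of Lemma 2.1.* Let $C(g)\le1$. Then $g(1)=1$, since $\nu$ is infinite near 1. Let $q_1<q_2<\cdots$ be the successive record rates above $q_0=1$. At rate $q_i$, exchange
$$a_i=\frac{g(q_i)-g(q_{i-1})}{q_i-1}.$$
The total $\sum_i a_i$ is the cost of a step function below $g$, so it is at most 1. The profit is at least $1+\sum_ia_i(q_i-1)=g(p^*)$.

Conversely, let an algorithm meet $F$, and put $g(p)=\max\{1,\sup_{p'\le p}p'/F(p')\}$. Suppose that the algorithm exchanges $a_1,\dots,a_k$ on increasing rates $1<q_1<\dots<q_k$. The guarantee $g'(p)=1+\sum_{q_i\le p}a_i(q_i-1)$ has cost $\sum_i a_i\le1$. Since the input may end with rate 1 after any $q_i$, we have $g'(q_i)\ge q_i/F(q_i)$.

Choose a countable set of rates that determines the supremum defining $g(p)$ for every rational $p$ and for $p=M$, and exhaust it by finite sets. The corresponding finite suprema have cost at most 1, and they increase to $g$ $\nu$-almost everywhere. Monotone convergence gives $C(g)\le1$. ∎

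*Proof of Proposition 3.1.* Let $g\ge g_r$ be a guarantee for $F_t$ as in Lemma 2.1. If $F_t(p_t)<r$, then $g>g_r$ on an interval to the right of $p_t$. Replacing $g$ by $g_r$ on $[1,p_{t-1})$ therefore strictly lowers its cost. We can then add a positive constant to $g$ on $[p_{t-1},M]$ while keeping the cost at most 1. The resulting profile is feasible, is at most $r$, and is strictly better at all past maxima. This is a contradiction. ∎

*Proof of Lemma 3.1.* Let $\varphi$ be the yield of an admissible profile, and let $\bar\varphi(x)=\sup_{x'\le x}\varphi(x')$. This function satisfies (P1). Fix $\hat p$, and let $g$ be a guarantee for $\varphi$ and $\hat p$ as in Lemma 2.1. For $p'=\hat pe^{x'}\le p$ we have $\hat p\varphi(x')\le g(p)$. This follows from the monotonicity of $g$ if $p'\ge1$, and from $\hat p\varphi(x')\le p'$ otherwise. Hence $\bar\varphi\in\mathcal C$.

By Lemma 2.1, a nondecreasing yield $\varphi$ is feasible for $\hat p$ exactly when
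$$C\big(p\mapsto\max\{1,\hat p\,\varphi(\ln(p/\hat p))\}\big)\le1.\tag{A.1}$$
This condition is convex in $\varphi$, and $e^x/r$ satisfies it, which proves (P2). Finally, $e^{-h}\varphi(\cdot+h)$ is feasible for $\hat p$ exactly when $\varphi$ is feasible for $\hat pe^{-h}$, which proves (P3). ∎

## B Details from Section 4

We need three lemmas about flows.

**Lemma B.1.** *For every nondecreasing $f:[-\ell,\ell]\to[v_0,v_K]$, there is a flow $z$ with $\bar z=f$ on the grid and $G_\xi(z)\ge\ln f(\xi)-\delta^2/8$ for all $\xi$.*

*Proof.* Let $\iota$ be the piecewise linear function with $\iota(v_a)=a$, and let $V$ be uniform on $[0,1)$. Put $S(u)=v_{\lfloor\iota(f(u))+V\rfloor}$ on the grid, and $S(-\ell)=v_0$. Then $S$ is nondecreasing and $\mathbb E S(u)=f(u)$.

The variable $\ln S(u)$ lies in an interval of length $\delta$, so Hoeffding's lemma gives $\mathbb E\ln S(u)\ge\ln f(u)-\delta^2/8$. The probabilities of the boxes and choices under $S$ form a flow. The claim follows by taking $u=\lceil\xi\rceil_J\ge\xi$. ∎

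**Lemma B.2.** *Every flow has $H(z)\le6.2K$.*

*Proof.* Write $k_Q=b-a$. At depth $i$ we have $\sum_Qz(Q)=2^i$. We also have $\sum_Qz(Q)k_Q\le K$, because the values $k$ of two children add up to that of their parent. Box $Q$ contributes at most $z(Q)\ln(1+k_Q)/\lambda_Q\le z(Q)\sqrt{k_Q}/\lambda_Q$ to $H$.

By Cauchy–Schwarz, a depth $i<j$ contributes at most $\sqrt{2^iK}$. These bounds sum to at most $2.42K$.

For $j\le i<J$, let $T=2^{(i-j)/2}$. If $k_Q\ge1$, then $\lambda_Q=1+T/k_Q\ge2\sqrt{T/k_Q}$. Depth $i$ thus contributes at most $K/(2\sqrt T)$, and these bounds sum to at most $3.15K$.

The root contributes at most $\ln(K+1)\le0.55K$. ∎

Write $z(m|Q)=z(Q,m)/z(Q)$, choosing an arbitrary distribution if $z(Q)=0$. For flows $z,z'$ such that $z'$ is positive wherever $z$ is, let
$$D(z\|z')=\sum_Q\frac{z(Q)}{\lambda_Q}\,\mathrm{KL}\big(z(\cdot|Q)\,\|\,z'(\cdot|Q)\big)\ge0 .$$

**Lemma B.3.** *For all such $z,z'$ and all $\xi$,*
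$$G_\xi(z)-D(z\|z')\le\ln\sum_iw_i\,\bar z'(\lceil\xi\rceil_i).$$

*Proof.* Consider the root and the boxes whose block contains $\xi$. Let $Q_m$ be the child of choice $m$ whose block contains $\xi$. Define $R(I,a,b)=v_b$ at depth $J$, and otherwise
$$R(Q)=\Big(\sum_mz'(m|Q)\,R(Q_m)^{\lambda_Q}\Big)^{1/\lambda_Q}.$$
By induction, $R(I,a,b)\in[v_a,v_b]$. Jensen's inequality gives
$$\sum_mz(m|Q)\ln R(Q_m)-\frac1{\lambda_Q}\mathrm{KL}\big(z(\cdot|Q)\|z'(\cdot|Q)\big)\le\ln R(Q).$$
Multiply by $z(Q)$ and sum over these $Q$. The sum telescopes, and the remaining terms of $D$ are nonnegative. Hence $G_\xi(z)-D(z\|z')\le\ln R(\text{root})$.

It remains to bound $R(\text{root})$. Let $Q=(I,a,b)$ have depth $i<J$ and $a<b$, and write $\lambda=\lambda_Q$. With $m$ drawn from $z'(\cdot|Q)$, the variable $Z=R(Q_m)/v_b$ lies in $[e^{-(b-a)\delta},1]$. Since $(\lambda-1)(b-a)\delta=\theta_i$, the mean value theorem gives
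$$1-Z^\lambda\ge\lambda e^{-\theta_i}(1-Z)\ge\lambda(1-\theta_i)(1-Z).$$
Taking expectations and using Bernoulli's inequality, we obtain $(\mathbb EZ^\lambda)^{1/\lambda}\le1-(1-\theta_i)(1-\mathbb EZ)$. That is,
$$R(Q)\le\theta_iv_b+(1-\theta_i)\sum_mz'(m|Q)R(Q_m).$$
This also holds if $a=b$.

Let $R_i$ be the $z'$-average of $R$ over the boxes of the depth-$i$ block containing $\xi$. We have shown that
$$R(\text{root})=R_0,\qquad R_i\le\theta_i\bar z'(\lceil\xi\rceil_i)+(1-\theta_i)R_{i+1},\qquad R_J=\bar z'(\lceil\xi\rceil_J).$$
Unrolling this recurrence proves the lemma. ∎

*Proof of Theorem 4.1.* The sets $\mathcal Z_t$ are convex, and they are nonempty by Lemma B.1. Put $\mathcal Z_{n+1}=\mathcal Z_n$ and $\Psi_t=\sup_{\mathcal Z_{t+1}}U_t$.

Fix $t$ and $z\in\mathcal Z_{t+1}\subseteq\mathcal Z_t$, and let $z'=(1-\varepsilon)z_t+\varepsilon z\in\mathcal Z_t$. The definitions give the identity
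$$H(z')=(1-\varepsilon)\big(H(z_t)+D(z_t\|z')\big)+\varepsilon\big(H(z)+D(z\|z')\big).$$
Therefore
$$\Psi_{t-1}\ge U_{t-1}(z')\ge(1-\varepsilon)(\Psi_{t-1}-\varepsilon^2)+\varepsilon\big(U_{t-1}(z)+D(z\|z')\big),$$
which implies $U_{t-1}(z)\le\Psi_{t-1}+\varepsilon-D(z\|z')$. As $\omega_t\le1$, it follows that
$$U_t(z)\le\Psi_{t-1}+\varepsilon+\omega_t\big(G_{\xi_t}(z)-D(z\|z')\big).$$
On the grid we have $\bar z'\le(1+\varepsilon e^{3\ell})f_t$. Applying Lemma B.3 and taking the supremum over $z$, we get
$$\Psi_t\le\Psi_{t-1}+\frac1n+\omega_t\ln\sum_iw_if_t(\lceil\xi_t\rceil_i).$$
Lemma B.2 gives $\Psi_0\le6.2K$. Lemma B.1 and $H\ge0$ give $\Psi_n\ge\sum_t\omega_t\ln f(\xi_t)-n\delta^2/8$. Summing over $t$ proves the theorem, since $6.2K+n\delta^2/8+1\le27A$. ∎

*Proof of Theorem 4.2 and Corollary 4.1.* The function (4.1) is a convex combination of the functions $e^{-h_i}\varphi_t(\cdot+h_i)$, so it belongs to $\mathcal C$. In particular, $F_t$ is feasible and at most $r$. Monotonicity gives $\sum_iw_i\varphi_t(\lceil x\rceil_i)\le N\tilde\varphi_t(x)$. Since $h_i\le1$ for $i\ge j$,
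$$0\le\ln N\le\sum_{i\ge j}\theta_i(e^{h_i}-1)\le2\sum_{i\ge j}\theta_ih_i\le\frac{2\delta h_j}{1-2^{-1/2}}\le4.6\,\delta^2.\tag{B.1}$$
By Theorem 4.1 and Lemma 3.1, every admissible $E$ satisfies
$$\sum_t\omega_t\ln\frac{F_t(p_t)}{E(x_t)}\le27A+4.6\,n\delta^2\le40A.$$
Taking $\omega_t=1$ gives the regret bound. The corollary follows from the inequality $F-E\le F\ln(F/E)$.

For the running time, we enlarge $\mathcal K_t$. It now consists of the restrictions of all functions that satisfy (P1) and are feasible for the finitely many predictions $\hat p_se^{-h_i}$, where $s\le t$ and $j\le i\le J$. These sets are convex, decrease with $t$, and contain the restrictions of $\mathcal C$. The yield (4.1) remains feasible for $\hat p_t$ and satisfies (P1), so the analysis is unchanged.

The mean of any flow is nondecreasing: adjacent blocks have the same distribution of levels at their common endpoint, and $a\le b$ in each box. Thus $z\in\mathcal Z_t$ exactly when $e^u/r\le\bar z(u)\le e^u$ on the grid and the least extension
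$$\varphi_z(x)=\max\Big\{e^x/r,\ \max_{u\le x}\bar z(u)\Big\}$$
satisfies (A.1) for the listed predictions. We take $\varphi_t=\varphi_{z_t}$. Each of these $O(n\log n)$ constraints is convex in $z$, and is a sum of $O(2^J)$ elementary integrals. Since $2^J\le\max\{K,2K/\delta^2\}=O(n)$, there are $O(nK^3)=O(n^2L^2)$ variables.

Finally, every flow with $e^u/r\le\bar z(u)\le e^u/r^*$ lies in $\mathcal Z_t$. Apply Lemma B.1 to the yield of the constant profile $(r+r^*)/2$, and mix in a small multiple of the flow that makes all choices uniformly. This gives a ball in $\mathcal Z_t$, relative to the affine hull of all flows. The logarithm of its inverse radius is polynomial in the stated parameters. The ellipsoid method [9] therefore performs step 3 in polynomial time. ∎

## C Details from Section 5

We work with $\psi=1/E$. Let $\mathcal V$ be the convex set of all $\psi$ such that $e^x\psi(x)\in\mathcal C$ and $1/\psi$ is unimodal.

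It suffices to compete with $\mathcal V$. Indeed, for a unimodal profile, the envelope in Lemma 3.1 leaves $\psi$ unchanged for $x\le0$. For $x\ge0$ it replaces $\psi(x)$ by $\sup_{h\ge0}e^{-h}\psi(\max\{x-h,0\})$, which is nonincreasing.

Every $\psi\in\mathcal V$ satisfies
$$\psi(x)\le\frac4{4+|x|}\quad(|x|\le L),\qquad\int_{-L}^0\psi\le3,\qquad\int_0^L\psi\le3.\tag{C.1}$$
For the first bound, let $q=Me^{-|x|/2}\ge2$. Take $\hat p=M$ if $x\le0$, and $\hat p=q$ otherwise. All rates in $[q,M]$ then have errors between $0$ and $x$, so (2.1) and (2.2) give $1/\psi(x)\ge\tau(q)\ge1+|x|/4$. For the other two bounds, apply (2.1) with $q=2$ and $\hat p\in\{M,1\}$, using $p\,d\nu\ge dp/p$ and $\psi\le1$.

For $0<h\le1$, let $x^h$ be the point between $0$ and $x$ with $4+|x^h|=\max\{4,e^{-h}(4+|x|)\}$. Define the *widening* $\psi^h(x)=\psi(x^h)\ge\psi(x)$. The next lemma takes the place of (P3).

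**Lemma C.1.** *For every $\psi\in\mathcal V$ and $0<h\le1$, some member of $\mathcal V$ is at least $e^{-288h}\psi^h$.*

*Proof.* Put $\eta=e^h-1\le2h$ and $s=8\eta$, and note that $|x-x^h|\le\eta(4+|x^h|)$. Let $\chi=\max\{1/r,e^{-2s}\psi^h\}$. Then $1/\chi$ is unimodal. Also, $e^x\chi(x)$ is nondecreasing, because both $x^h$ and $x-x^h$ are nondecreasing in $x$.

We compare $\chi$ with $\psi(\cdot+s)$, which is admissible by (P3). Let $|x|\le L$. If $\psi^h(x)>1/2$, then $|x^h|<4$ by (C.1), and so $|x-x^h|\le s$. Monotonicity of $e^x\psi(x)$ then gives $\chi(x)\le\psi(x+s)$. Hence $\chi(x)\le1/2$ wherever $\chi(x)>\psi(x+s)$. At such points we also have
$$\chi(x)-\psi(x+s)\le e^{-2s}\psi^h(x)-e^{-s}\psi(x)\le\psi^h(x)-\psi(x).$$
Fix $\hat p\in[1,M]$ and write $x=\ln(p/\hat p)$. It follows that
$$C(\max\{1,p\chi(x)\})\le1+\int_{[2,M]}\big(\psi^h(x)-\psi(x)\big)\,p\,d\nu .$$

On $[2,M)$, the measure $p\,d\nu$ has density at most 4 with respect to $x$. A change of variables gives $\int_0^L\psi^h\le4\eta+e^h\int_0^L\psi$, so $\int_0^L(\psi^h-\psi)\le7\eta$ by (C.1). The same bound holds on $[-L,0]$.

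The atom of $p\,d\nu$ at $M$ has mass at most 2 and corresponds to some $x\ge0$. There $\psi(x)\ge e^{x^h-x}\psi(x^h)$, so $\psi^h(x)-\psi(x)\le\psi(x^h)(x-x^h)\le4\eta$ by (C.1).

The cost is therefore at most $1+64\eta$. Let $\kappa=1/(1+128\eta)$. Since $C(g_r)\le1/2$, convexity shows that $\kappa\chi+(1-\kappa)/r$ has cost at most $\kappa(1+64\eta)+(1-\kappa)/2=1$ for all $\hat p\in[1,M]$. This function lies in $\mathcal V$ and is at least $e^{-144\eta}\psi^h$. ∎

*Proof of Theorem 5.1.* Let $\ell=\ln r$. We encode $\psi\in\mathcal V$ by the nondecreasing function
$$f_\psi(\xi)=\begin{cases}\psi\big(-4(e^{-\xi}-1)\big)&\text{if }-\ell\le\xi\le0,\\ r\,\psi\big(4(e^{\ell-\xi}-1)\big)&\text{if }0<\xi\le\ell,\end{cases}$$
whose values lie in $[e^{-\ell},e^\ell]$. We encode an error $x\le0$ by $\xi=-\ln(1+|x|/4)$, and an error $x>0$ by $\xi=\ell-\ln(1+x/4)$. Applying (C.1) to the constant $1/r^*$ gives $1+L/4\le r^*<r$. Hence each $\xi$ falls in the intended half of $[-\ell,\ell]$.

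Run Learn with $\omega_t=1$ on the convex set $\{f_\psi:\psi\in\mathcal V\}$, and write its output as $f_{\psi_t}$. For $i\ge j\ge1$, the point $\lceil\xi\rceil_i$ lies in the same half as $\xi$ and encodes an error between $x^{h_i}$ and $x$. The factors $r$ cancel, so Theorem 4.1 gives, for every $\psi\in\mathcal V$,
$$\sum_t\ln\psi(x_t)\le\sum_t\ln\sum_iw_i\psi_t^{h_i}(x_t)+27A.$$
Let $N'=\sum_iw_ie^{288h_i}$. By Lemma C.1 and convexity, some member of $\mathcal V$ is at least $\frac1{N'}\sum_iw_i\psi_t^{h_i}$. The trader uses this member. As in (B.1), $\ln N'=O(\delta^2)$, so the regret is $O(A)$. ∎

## D Details from Section 6

Let $r>r^*$. For a feasible profile $F\le r$, define $E_F(x)=F(Me^x)$ on $[-L,0]$, and $E_F=r$ elsewhere. This error profile is feasible for $\hat p=M$, and we need conditions under which it is admissible.

Put $r_2=\sqrt{rr^*}$ and $M_1=Mr_2/r\in(1,M)$. Let $r_1$ be the optimal competitive ratio for rates in $[1,M_1]$. Then $r_1<r^*<r_2<r$.

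**Lemma D.1.** *$E_F$ is admissible in each of the following cases:*

- *(i) $r_1\le F\le r_2$;*
- *(ii) $r<M$, $F$ is nonincreasing, $F\ge3$, and $F=r$ on $[1,r)$.*

*Proof.* First let $\hat p\ge MF(M)/r$, and put $s=\hat p/M$. Simulate an algorithm that meets $F$, replacing each rate $p$ by $\min\{p/s,M\}$. The real profit is at least $s$ times the simulated profit. If $p^*\le\hat p$, the ratio is therefore at most $F(p^*/s)$. Otherwise the profit is at least $\hat p/F(M)\ge M/r$. Thus $E_F$ is feasible for $\hat p$.

Now let $\hat p<MF(M)/r$. In case (i) we have $\hat p<M_1$, and we run the optimal algorithm for $[1,M_1]$ on the rates capped at $M_1$. Its ratio is at most $r_1$ if $p^*\le M_1$, and at most $r_1M/M_1\le r$ otherwise. It therefore meets $E_F$.

In case (ii), let $k=r/F(M)$, $b=1/E_F-1/r$ and $B=1-C(g_r)$. Applying (2.1) to $F$ with $q=r$ gives
$$\int b(x)\,dx+\frac{k-1}r\le B.\tag{D.1}$$
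Define $\gamma(p)=p/E_F(\ln(p/\hat p))$ for $0<p\le\hat p$, and $\gamma(p)=\max\{k\hat p,p\}/r$ for $p>\hat p$. This function is nondecreasing, and $p/r\le\gamma(p)\le kp/r\le p/3$. Moreover $\gamma(M)=M/r$, since $k\hat p<M$. It suffices to show that $\max\{1,\gamma\}$ has cost at most 1.

Let $q=\inf\{p:\gamma(p)\ge1\}\in[3,r]$ and $u=(r-1)/(q-1)$. The cost is $\int_{[q,M]}(\gamma-1)\,d\nu$. By (2.2),
$$\int_{[q,M]}\Big(\frac pr-1\Big)d\nu=1-B+\frac{1-u+\ln u}r.$$
For the remaining term, we split the density of $\nu$ into $p^{-2}$ and $(p-1)^{-2}-p^{-2}$. By (D.1),
$$\int_0^\infty\frac{\gamma(p)-p/r}{p^2}\,dp=\int b(x)\,dx+\frac{k-1-\ln k}r\le B-\frac{\ln k}r.$$
Since $\gamma(p)-p/r\le(k-1)p/r$, the second part contributes at most
$$\frac{k-1}r\Big(\frac1{q-1}+\ln\frac q{q-1}\Big)\le\frac{2(k-1)u}{r(r-1)}\le\frac{(1-1/k)u}{r}.$$
The last step uses $2k\le2r/3\le r-1$. Adding the three bounds, the cost is at most $1+\frac1r\big(1-\frac uk+\ln\frac uk\big)\le1$. ∎

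The next lemma is a standard hypercube argument, in the style of [5].

**Lemma D.2.** *Let $f_0$ be a positive nondecreasing probability density with respect to a finite measure $\rho$ on $[q,M]$. Suppose that $f_0$ is continuous and strictly increasing on $[q',M)$, where $\ln f_0$ ranges over an interval of length $Y$. Suppose also that the image under $\ln f_0$ of $f_0\,d\rho$, restricted to $[q',M)$, has a uniformly continuous density that is at least $\mu>0$.*

*Then, for all large $n$, there is a finite family of nondecreasing probability densities $f_\alpha\ge f_0(q)$ with the following properties. They are step functions on $[q',M)$, equal $f_0$ elsewhere, and converge uniformly to $f_0$ as $n\to\infty$. If $\alpha$ is uniform, $p_1,\dots,p_n$ are drawn independently from $f_\alpha\,d\rho$, and $\hat f_t>0$ with $\int\hat f_t\,d\rho\le1$ is chosen from $p_1,\dots,p_{t-1}$, then*
$$\mathbb E\sum_t\ln\frac{f_\alpha(p_t)}{\hat f_t(p_t)}\ge\frac{Y(n\mu)^{1/3}}{70}.$$

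*Proof.* Let $k=\lfloor Y(n\mu/600)^{1/3}\rfloor$ and $\Delta=Y/k$. Cut $[q',M)$ into $k$ cells, on each of which $\ln f_0$ increases by $\Delta$. Cut each cell into two halves, on each of which it increases by $\Delta/2$. For $\alpha\in\{0,1\}^k$, define $f_\alpha$ on cell $i$ by taking $\rho$-averages of $f_0$. We average over the whole cell if $\alpha_i=1$, and over each half separately if $\alpha_i=0$. These functions have the stated form.

Let $\mu_i\ge\mu$ be the image density at the start of cell $i$. The upper half of this cell has probability $(1+o(1))\mu_i\Delta/2$, and this probability depends on $\alpha$ only through $\alpha_i$. If the halves have $\rho$-masses $\rho_\pm$ and averages $f_\pm$, its two possible values differ by
$$\frac{\rho_+\rho_-}{\rho_++\rho_-}(f_+-f_-)=(1+o(1))\frac{\mu_i\Delta^2}8 .$$
By Chebyshev's inequality, counting the samples in the upper half recovers $\alpha_i$ with error probability at most $(128+o(1))/(n\mu_i\Delta^3)\le1/4$. The bits are independent, so Fano's inequality bounds the mutual information between $\alpha$ and the sample from below by $0.13k$.

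Finally, $\prod_t\hat f_t(p_t)$ is a sub-probability density that does not depend on $\alpha$. The expectation in the lemma is therefore at least this mutual information. Since $0.13/600^{1/3}>1/70$, the lemma follows. ∎

*Proof of Theorem 6.1.* All predictions equal $M$. We condition on the trader's random choices, and let $g_t$ be a guarantee for $F_t$ as in Lemma 2.1. In each part below, (2.1) gives $\int\hat f_t\,d\rho\le1$, and the converse stated after (2.1) shows that $F_\alpha$ is feasible. The regret against $E_{F_\alpha}$ is at least $\sum_t\ln(f_\alpha(p_t)/\hat f_t(p_t))$, so Lemma D.2 bounds its expectation from below for some $\alpha$.

(a) Take $q=q'=r^*$, $d\rho=\frac{q-1}q\,d\nu$, $f_0(p)=p/r^*$ and $\hat f_t=g_t$. Then $f_0$ is a probability density, because $\tau(r^*)=r^*$. Let $F_\alpha=p/f_\alpha$ on $[q,M]$, and $F_\alpha=q$ below $q$. These profiles converge uniformly to $r^*$, so Lemma D.1(i) applies for large $n$.

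Here $Y=\ln(M/r^*)$, and the image density is $\frac{r^*-1}{(r^*)^2}\big(\frac p{p-1}\big)^2$. The expected regret is therefore at least
$$\frac1{70}\,\ln\frac M{r^*}\cdot\Big(\frac{n(r^*-1)}{(r^*)^2}\Big)^{1/3}.$$
The ratio of this expression to $(nL^2)^{1/3}$ is positive and continuous in $M\ge2$. It tends to $1/70$ as $M\to\infty$, because $r^*\sim L$. It is thus bounded below by a positive absolute constant.

(b) Choose $q=q'\in(r^*,r_2)$ so close to $r^*$ that $\tau(q)>r_1$. Take $d\rho=\frac{q-1}qp\,d\nu$ and $\hat f_t(p)=g_t(p)/p$. The total mass of $\rho$ is $\tau(q)\in(r_1,q)$. Let $f_0$ be proportional to $p^\eta$, with $\eta>0$ so small that $r_1<1/f_0<q$ on $[q,M]$.

Let $F_\alpha=1/f_\alpha$ on $[q,M]$, and $F_\alpha=q$ below $q$. Then $E_{F_\alpha}$ is a unimodal step profile, and it is admissible for large $n$ by Lemma D.1(i). The parameters $Y$ and $\mu$ are positive and depend only on $M$ and $r$.

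(c) We may assume $r=2r^*$, since the argument does not use the trader's robustness. Take $q=r$, and define $\rho$, $\hat f_t$ and $F_\alpha$ as in (b). Let $q'=Me^{-\sqrt L}$, which exceeds $q$ for large $M$. Put
$$f_0(p)=\frac1r\ \text{ on }[q,q'),\qquad f_0(p)=\frac\beta{1+\ln(M/p)}\ \text{ on }[q',M],$$
where $\beta$ is chosen so that $\int f_0\,d\rho=1$.

The interval $[q,q')$ has probability at most $\tau(q)/r\le1/2$. For large $M$, the density of $\rho$ with respect to $\ln p$ lies in $[1/2,2]$ on $[q',M)$, and the atom of $\rho$ at $M$ has mass at most 1. Hence $\beta=\Theta(1/\ln L)$.

Since $r=\Theta(L)$, for large $M$ the function $f_0$ is nondecreasing and at most $1/3$. By Lemma D.1(ii), each $E_{F_\alpha}$ is then an admissible unimodal step profile. Lemma D.2 applies with $Y=\ln(1+\sqrt L)$ and $\mu=\beta/2$, and it gives expected regret $\Omega((n\ln^2L)^{1/3})$. ∎

## E Profile learning for contract scheduling

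A schedule $X$ runs contracts one after another. As in [1], we allow bi-infinite schedules, whose contracts become arbitrarily short near time 0. Let $\mathrm{len}(X,T)$ be the length of the longest contract completed by time $T$. A randomized schedule has ratio $T/\mathbb E\,\mathrm{len}(X,T)$ at time $T$. It is $r$-robust if this ratio is at most $r$ for all $T>0$. Given a prediction $\hat T$ of the interruption time, a schedule is run with all contracts scaled by $\hat T$.

**Theorem E.1.** *Let $4\le r\le M$ and $n\ge\ln M$. Suppose that in each of $n$ periods the interruption is within a factor $M$ of its prediction. One can choose $r$-robust randomized schedules online so that the sum of their ratios exceeds that of any fixed $r$-robust randomized schedule by at most $40r(n\ln^2M)^{1/3}$.*

*Proof.* Let $\mathcal C$ consist of the functions $\varphi(x)=\mathbb E\,\mathrm{len}(X,e^x)$, where $X$ is $r$-robust. Property (P1) is immediate. The doubling schedule is 4-robust, and choosing randomly between two schedules averages their functions, which gives (P2). Scaling all contracts by $e^{-h}$ gives (P3). The proof of Corollary 4.1 uses only these three properties. ∎
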